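# On the area visited by a planar martingale and the second curse of dimensionality

Claude

*Autonomous unpublished manuscript*

**Abstract**

We prove that a square-integrable martingale in the plane with total variance $V$ visits, in expectation, at most $C\{1+V/\log(2+V)\}$ unit cells, where $C$ is an absolute constant. This is the order attained by Brownian motion. No Markov property, stationarity, ellipticity or recurrence is assumed. More generally, we determine up to absolute constants the largest expected area of the $h$-neighborhood of a planar semimartingale path with given martingale variance and expected drift variation.

The bound quantifies the "double curse of dimensionality" of Bandi and Moloche in the worst case. Suppose that $d$ regressors are Lipschitz functions of $p\le d$ martingale trends of variance $O(T)$, up to errors with bounded third moments. For a bounded $\beta$-Hölder regression function with $\beta\le1$, and innovations of bounded conditional variance, the minimax squared error along the path has order $\ell_p(T)^{-2\beta/(2\beta+d)}$. Here $\ell_1=\sqrt T$, $\ell_2=\log T$, and $\ell_p=1$ for $p\ge3$. We also show that the planar balanced excited random walk visits $O(n/\log^2n)$ sites in $n$ steps, almost surely.

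*Keywords:* Planar martingales, Occupation measure, Range, Nonstationary regression, Double curse of dimensionality.

## 1 Introduction

A kernel estimator learns a function only where the process has spent time. Bandi and Moloche (2008), BM henceforth, point out that dimension therefore hurts a nonstationary system twice. It shrinks the volume of the kernel window, and it slows the growth of the time spent near a given state. Their benchmarks for this second curse are scalar and planar Brownian motion, whose occupation times grow like $\sqrt T$ and $\log T$. They note that no general rate is available (their Remark 13), and they single out the absence of a multivariate local time as a central obstacle.

At a state fixed in advance there is indeed no general rate, since a planar martingale with bounded and nondegenerate volatility can be transient. A forecaster, however, needs the regression function at the state which the process currently occupies. What matters then is the time spent per visited cell, so the question is how thinly a process can spread its time.

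For martingales the answer is elementary in dimension one and in dimensions three and higher. Dimension two is critical. Planar Brownian motion falls short of visiting order $T$ cells by only a logarithm. A martingale whose volatility reacts to its past can steer away from its earlier positions, and it can do so at every scale. We show that no such strategy gains more than a constant factor. Every planar square-integrable martingale $M$ satisfies

$$
\mathbf E\,\#\{\text{unit cells visited by time }T\}\le C\Big(1+\frac{V}{\log(2+V)}\Big),\qquad V=\mathbf E|M_T-M_0|^2 .
$$

Theorem 2 gives the sharp order for every bandwidth and allows a drift. We draw three consequences.

First, the logarithm in BM's planar benchmark is a universal lower bound at visited states. For every continuous planar semimartingale, the kernel estimate of the occupation density is at least of order $\log(1/h)$ along most of the path as the bandwidth $h$ vanishes. For martingales of variance $O(T)$ and a fixed bandwidth, it is at least of order $\log T$ along most of the path.

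Second, nonparametric forecasting with two martingale trends of variance $O(T)$ is consistent on average along the path, even if the system is transient. Under Assumptions 1 and 2 below, we obtain the minimax rate for any number of trends. The first curse depends on the number of regressors, and the second on the number of trends.

Third, the bound applies to self-interacting walks. Angel et al. (2023) prove that the planar balanced excited walk of Benjamini et al. (2011) has sublinear range, with an iterated-logarithm saving over $n$. We obtain $O(n/\log^2n)$.

The proof uses the matrix-valued occupation measure of the path. By Itô's formula, this measure can be nearly uniform in a square only if several orthogonal martingales are near zero at nearly equal values of their clocks. That event is unlikely, however the process chooses when to return to the square. The measure must therefore become less uniform at every scale, which forces its support to shrink.

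For simple random walk, the order $n/\log n$ is due to Dvoretzky and Erdős (1951). The Brownian counterparts go back to Kallianpur and Robbins (1953) and Spitzer (1964). These results rest on independent increments. Schmidt (1998) and Conze (1999) show that planar walks with stationary ergodic increments are recurrent when they satisfy a central limit theorem, which gives a sublinear range but no rate. Bevilacqua and Flandoli (2013) study the singularity of semimartingale occupation measures under uniform ellipticity. We know of no earlier bound of order $n/\log n$ for general martingales, even uniformly elliptic ones.

In statistics, pointwise theory relies on scalar local time (Bandi and Phillips (2003), Wang and Phillips (2009)) or on Harris recurrence (Karlsen and Tjøstheim (2001), Löcherbach and Loukianova (2008), McErlean and Wu (2026)). Our loss is averaged along the path, which is what allows us to dispense with recurrence.

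Section 2 describes the model and the estimator, and Section 3 states the statistical assumptions. Section 4 presents the tools and Section 5 the results. Section 6 concludes, and the proofs are in the Appendix. We write $|S|$ for the Lebesgue measure of a set, $a:b=\operatorname{tr}(ab)$ for symmetric matrices, and $\mathcal D_j$ for the half-open dyadic cubes of side $2^{-j}$. The positive constants $c$ and $C$ may change from line to line and are absolute unless stated otherwise.

## 2 The model and the estimator

Consider a planar process

$$
X_t=X_0+M_t+A_t,\qquad 0\le t\le T,\tag{1}
$$

where $M$ is a square-integrable martingale and $A$ is adapted with finite total variation $\|A\|_T$. Both are càdlàg and start at zero. Discrete-time processes are included as step functions. The visited region and the kernel estimate of the occupation density are

$$
S_h=\bigcup_{t\le T}\{x:|x-X_t|<h\},\qquad \widehat L_h(T,x)=\frac1{\pi h^2}\int_0^T\mathbf 1_{\{|X_t-x|<h\}}\,dt .
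$$

They are linked by the pathwise inequality

$$
\big|\{t\le T:\widehat L_h(T,X_t)\le y\}\big|\le4\pi y\,|S_h|,\qquad y>0.\tag{2}
$$

To see this, take a grid of mesh $h/2$. A cell containing a point $X_t$ with $\widehat L_h(T,X_t)\le y$ has occupation time at most $\pi h^2y$. Such cells lie in $S_h$, so there are at most $4|S_h|/h^2$ of them.

For estimation, let $0<\Delta\le1$ and $T=n\Delta\ge3$. We observe regressors $Z_0,\dots,Z_{n-1}$ in $\mathbb R^d$ and real responses $Y_1,\dots,Y_n$, adapted to a filtration $(\mathcal F_i)$. The conditional mean of $Y_{i+1}$ is approximately $g(Z_i)$. A *forecasting rule* is a sequence of functions $\widehat g_i$ of $(Z_0,\dots,Z_i,Y_1,\dots,Y_i)$. Its risk is

$$
\mathcal R=\frac1n\sum_{i=0}^{n-1}\mathbf E\big(\widehat g_i-g(Z_i)\big)^2 .
$$

Fix $\beta\in(0,1]$ and put $q_l=\lceil4^{\beta l}/\Delta\rceil$ for $l\ge0$. At time $i$, call a cube in $\mathcal D_l$ *full* if it contains at least $q_l$ of the observations $Z_0,\dots,Z_{i-1}$. If the unit cube containing $Z_i$ is not full, set $\widehat g_i=0$. Otherwise, descend through the dyadic cubes containing $Z_i$, and let $Q\in\mathcal D_l$ be the parent of the first one that is not full. Set

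$$
\widehat g_i=\frac1{q_l}\sum_{t}Y_{t+1},\tag{3}
$$

where the sum runs over the first $q_l$ indices $t$ with $Z_t\in Q$.

This is a local average whose bandwidth follows the occupation time, as advocated in BM's Remark 11 and by Guerre (2007). Related tree-based rules appear in Kpotufe and Orabona (2013), and bounding risk by covering numbers under arbitrary sampling goes back to Kulkarni and Posner (1995). The new ingredient here is the bound on the covering number.

## 3 Martingale trends

The following assumptions are used only for the statistical results. Fix $K\ge1$ and $1\le p\le d$.

**Assumption 1** *The regressors satisfy $Z_i=F(M_i)+\zeta_i$. Here $F:\mathbb R^p\to\mathbb R^d$ is $K$-Lipschitz, $M$ is an $\mathbb R^p$-valued martingale with $\mathbf E|M_n-M_0|^2\le KT$, and $\mathbf E|\zeta_i|^3\le K$ for all $i$.*

**Assumption 2** *The function $g$ satisfies $|g|\le K$ and $|g(x)-g(y)|\le K|x-y|^\beta$. For some constant $b\ge0$,*

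$$
\big|\mathbf E[Y_{i+1}\mid\mathcal F_i]-g(Z_i)\big|\le b,\qquad \operatorname{Var}(Y_{i+1}\mid\mathcal F_i)\le K/\Delta .
$$

None of $F$, $M$, $\zeta$ and $p$ needs to be known. With linear $F$, Assumption 1 is the usual decomposition of an integrated system into common trends and a transitory part. The volatility of the trends may be degenerate and path-dependent. The innovations in $Y$ may feed back into later regressors.

For illustration, take a driftless planar diffusion with a smooth, positive definite diffusion matrix. Outside the unit disc, let its radial variance be $1$ and its tangential variance be $\gamma>0$. Its modulus there evolves as a Bessel process of dimension $1+\gamma$. The diffusion is thus recurrent for $\gamma\le1$ and transient for $\gamma>1$, yet it satisfies Assumption 1 with $p=2$ for every $\gamma$. So does its image under $F(x)=x+\frac12(\sin x_1,\sin x_2)$, a diffusion whose drift does not vanish at infinity.

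## 4 Preliminaries about occupation measures

We use the following classical result (Revuz and Yor (1999), Chapter V, Theorems 1.9 and 1.10).

**Theorem 1 (Knight's theorem)** *Let $N^1,\dots,N^k$ be continuous local martingales starting at zero, with $\langle N^i,N^j\rangle=0$ for $i\ne j$. On an extension of the probability space there are independent standard Brownian motions $W^1,\dots,W^k$ such that $N^i_t=W^i(\langle N^i\rangle_t)$ for all $i$ and $t$.*

In the rest of this section, $M$ and $A$ in (1) are continuous. Define the random measures

$$
\Lambda(B)=\int_0^T\mathbf 1_B(X_t)\,d\langle M\rangle_t,\qquad \nu(B)=\int_0^T\mathbf 1_B(X_t)\,|dA_t| .
$$

The first takes values in the positive semidefinite $2\times2$ matrices. Let $\mathcal E=\{(1,0)',(0,1)',(1,1)'/\sqrt2\}$. For $Q\in\mathcal D_j$ and $e\in\mathcal E$, put

$$
k_Q=\frac{\operatorname{tr}\Lambda(Q)}{|Q|},\qquad \theta^e_Q=\frac{e'\Lambda(Q)e}{|Q|}\le k_Q .
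$$

Let $\theta_j^e$ be the step function equal to $\theta_Q^e$ on each $Q\in\mathcal D_j$. The *defect* of $Q\in\mathcal D_j$ is

$$
D_Q=\sum_{e\in\mathcal E}\sum_{l\ge1}2^{-l}\Big(\sqrt{\theta^e_Q}-\frac1{|Q|}\int_Q\sqrt{\theta^e_{j+l}(x)}\,dx\Big).\tag{4}
$$

Every term is nonnegative by Jensen's inequality. The use of square roots to measure the distance from Lebesgue measure is borrowed from Kakutani (1948).

For a function $\psi$ on $[0,1]^2$, let $\psi_Q$ be its transfer to $Q$ by translation and dilation, extended by zero.

**Lemma 1 (A small defect forces uniformity)** *If $\psi$ takes values in the symmetric matrices and has Lipschitz constant $\operatorname{Lip}\psi$, then*

$$
\Big|\frac1{|Q|}\int_Q\psi_Q:d\Lambda-\Big(\int_{[0,1]^2}\psi\Big):\frac{\Lambda(Q)}{|Q|}\Big|\le C\,(\operatorname{Lip}\psi)\,k_Q^{3/4}D_Q^{1/2}.
$$

Let $\tau_Q$ be the first time at which $X$ lies in the closure $\overline Q$. We say that $Q$ is *hit* if $\tau_Q\le T$.

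**Lemma 2 (Uniformity is unlikely)** *Let $Q$ have side $r$, and let $\kappa,\delta\in(0,1)$ and $\bar k\ge1$. Define*

$$
B_Q=\big\{X_0,X_T\notin\overline Q,\quad \kappa\le k_Q\le\bar k,\quad \nu(Q)\le\delta\bar k^{-1/4}r,\quad D_Q\le\delta^2\bar k^{-1/2}\big\}.
$$

*Then $P(B_Q)\le C_\kappa\,\delta\,P(\tau_Q\le T)$, where $C_\kappa$ depends only on $\kappa$.*

**Remark 1** Lemma 2 concerns the occupation measure at the terminal time, so it allows the process to revisit a square in order to even it out. Its constant does not depend on $\bar k$. This is why the final bound loses no iterated logarithm.

## 5 Bounds and asymptotics

### 5.1 The visited area

**Theorem 2 (The largest visited area)** *Let $X$ be as in (1), with $\mathbf E|M_T|^2\le V$ and $\mathbf E\|A\|_T\le U$. For $h>0$ put $w=h^2+hU$. Then*

$$
\mathbf E|S_h|\le C\Big(w+\frac{V}{\log(2+V/w)}\Big).\tag{5}
$$

*Conversely, for every $(h,U,V)$ there is a continuous process satisfying the two moment constraints for which the reverse inequality holds with $c$ in place of $C$.*

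Every visited unit cell lies in $S_2$, so the case $U=0$, $h=2$ is the inequality displayed in the Introduction.

**Remark 2 (The martingale property is needed)** The discrete Hilbert curve satisfies $|x_i-x_j|^2\le C|i-j|$ and visits a new site at every step. Moment bounds on increments alone therefore cannot produce the logarithm in (5).

**Theorem 3 (Small bandwidths)** *For every continuous planar semimartingale and every $0<T<\infty$,*

$$
\limsup_{h\downarrow0}\ \log(1/h)\,|S_h|\le C\operatorname{tr}\langle X\rangle_T\qquad a.s.
$$

**Remark 3 (Growth of the occupation density estimate)** By (2) and Theorem 3, almost surely,

$$
\limsup_{h\downarrow0}\big|\{t\le T:\widehat L_h(T,X_t)\le\varepsilon\log(1/h)\}\big|\le C\varepsilon\operatorname{tr}\langle X\rangle_T .
$$

This attaches a rate to the nonexistence of a planar local time. Over long spans, (2) and (5) show that a martingale with $\mathbf E|M_T|^2\le KT$ and $T\ge3$ satisfies

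$$
\frac1T\int_0^TP\big(\widehat L_1(T,X_t)\le\varepsilon\log T\big)\,dt\le CK\varepsilon .
$$

Both statements apply to the transient martingales of Section 3.

**Theorem 4 (Lattice martingales)** *Let $(X_i)$ be a square-integrable martingale in $\mathbb Z^2$ with $X_0=0$, and let $R_n=\#\{X_0,\dots,X_n\}$.*

*(i) If the two coordinates of $X_n$ have variances at most $V_1$ and $V_2$, where $V_1\ge V_2\ge2$, then*

$$
\mathbf ER_n\le C\,\frac{\sqrt{V_1V_2}}{\log V_2}.
$$

*(ii) If $\mathbf E[|X_{i+1}-X_i|^2\mid\mathcal F_i]\le s^2$ for all $i$, then $\limsup_n R_n\log n/n\le Cs^2$ almost surely.*

*(iii) If the increments are strictly stationary, then*

$$
\limsup_n\ (\log n)\,P(X_i\ne0\text{ for }1\le i\le n)\le C\,\mathbf E|X_1|^2 .
$$

*(iv) Let $X$ be the balanced excited walk, which takes a fair vertical unit step on its first visit to a site and a fair horizontal unit step on later visits. Then $\limsup_n R_n(\log n)^2/n\le C$ almost surely.*

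**Remark 4** Simple random walk shows that the orders in (ii) and (iii) cannot be improved. The second logarithm in (iv) arises because the vertical variance of that walk is controlled by its own range. We do not prove a matching lower bound in (iv).

### 5.2 Estimating conditional moments

Put $\ell_1(T)=\sqrt T$, $\ell_2(T)=\log T$, and $\ell_p(T)=1$ for $p\ge3$.

**Theorem 5 (The two curses in the worst case)** *The following statements hold with constants depending only on $d$, $\beta$ and $K$.*

*(i) Under Assumptions 1 and 2, the rule (3) satisfies*

$$
\mathcal R\le C\big(\ell_p(T)^{-2\beta/(2\beta+d)}+b^2\big).
$$

*(ii) Let $\Delta=1$. For every forecasting rule there is a model satisfying Assumptions 1 and 2 with $b=0$ under which*

$$
\mathcal R\ge c\,\ell_p(T)^{-2\beta/(2\beta+d)} .
$$

**Remark 5 (The critical number of trends)** BM anticipate that their double curse also arises in discrete time. Theorem 5 confirms this for the risk $\mathcal R$ and shows that no estimator avoids it. Uniformly consistent forecasting over the class is possible exactly when $p\le2$. The rule (3) attains the minimax order without knowing $p$.

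**Corollary 1 (Drift and diffusion matrix)** *Let $X$ be a $d$-dimensional diffusion whose drift $\mu$ and diffusion matrix $a$ are bounded and $\beta$-Hölder, with $\beta\le1$. Suppose that $Z_i=X_{i\Delta}$ satisfies Assumption 1. Apply (3) to the entries of*

$$
\Delta^{-1}(Z_{i+1}-Z_i)\qquad\text{and}\qquad\Delta^{-1}(Z_{i+1}-Z_i)(Z_{i+1}-Z_i)'.
$$

*Then every entry of $\mu$ and $a$ is estimated with risk at most $C(\ell_p(T)^{-2\beta/(2\beta+d)}+\Delta^\beta)$. The constant depends on $d$, $\beta$, $K$ and the Hölder norms of the coefficients.*

**Remark 6** For $p=d=2$, both coefficients are thus consistently estimated along the path as $T\to\infty$ and $\Delta\to0$, whether or not the diffusion is recurrent. We make no claim about a state fixed in advance. The lower bound in Theorem 5 concerns the full regression class and is not asserted for this subclass.

## 6 Conclusion

Up to an absolute constant, Brownian motion covers as much of the plane as any martingale with the same variance. BM's Brownian benchmarks therefore describe the worst case for all systems with martingale trends, once accuracy is measured at the states the system visits.

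We leave open the best constant in (5), the lower bound for the balanced excited walk, and distribution theory for kernel estimates at the current state.

## 7 Appendix

**Proof of Lemma 1** The matrices $ee'$, $e\in\mathcal E$, form a basis of the symmetric matrices. It therefore suffices to treat a scalar $\psi$ and the measure $\lambda$ on the unit square obtained by rescaling $e'\Lambda e/|Q|$.

Let $\theta_l$ be the density of $\lambda$ averaged over the dyadic squares of side $2^{-l}$, and let $\psi_l$ be the corresponding average of $\psi$. Thus $\theta_0=\theta_Q^e$. The functions $\psi_l$ converge uniformly to $\psi$. Each difference $\psi_l-\psi_{l-1}$ has integral zero and is bounded by $C2^{-l}\operatorname{Lip}\psi$. Hence

$$
\Big|\int(\psi-\psi_0)\,d\lambda\Big|=\Big|\sum_{l\ge1}\int(\psi_l-\psi_{l-1})(\theta_l-\theta_0)\,dx\Big|\le C\operatorname{Lip}\psi\sum_{l\ge1}2^{-l}\int|\theta_l-\theta_0|\,dx .
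$$

Put $\eta_l=\sqrt{\theta_0}-\int\sqrt{\theta_l}$. Since $\int\theta_l=\theta_0$,

$$
\int(\sqrt{\theta_l}-\sqrt{\theta_0})^2=2\sqrt{\theta_0}\,\eta_l,\qquad \int(\sqrt{\theta_l}+\sqrt{\theta_0})^2\le4\theta_0 .
$$

The Cauchy–Schwarz inequality gives $\int|\theta_l-\theta_0|\le(8\theta_0^{3/2}\eta_l)^{1/2}$. Finally, $\theta_0\le k_Q$ and $\sum2^{-l}\eta_l^{1/2}\le(\sum2^{-l}\eta_l)^{1/2}\le D_Q^{1/2}$. ∎

**Proof of Lemma 2** Fix a nonzero, smooth, radial function supported in a disc of radius $1/5$. Let $\varphi^1,\dots,\varphi^4$ be its translates to the centers of the four quarters of the unit square. Their supports are disjoint and lie in the open square. For an absolute constant $c_0>0$,

$$
\int\nabla^2\varphi^i=0,\qquad \int\nabla\varphi^i(\nabla\varphi^i)'=c_0I .\tag{6}
$$

*Step 1: a Brownian estimate.* Let $W^1,\dots,W^4$ be independent standard Brownian motions. We claim that, for all $\epsilon>0$,

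$$
P\big(\exists\,u\in[c_0,2c_0],\ \exists\,s_1,\dots,s_4\ge0:\ |s_i-u|\le\epsilon\text{ and }|W^i(s_i)|\le\epsilon\text{ for all }i\big)\le C\epsilon .\tag{7}
$$

We may assume $\epsilon\le\min(1,c_0/4)$. On the event in (7), all four times $s_i$ lie in one of at most $C/\epsilon$ deterministic intervals $[s,s+4\epsilon]$ with $s\ge c_0/2$. If $|W^i|\le\epsilon$ somewhere in such an interval, then

$$
|W^i(s)|\le\epsilon+\sup_{t\le4\epsilon}|W^i(s+t)-W^i(s)| .
$$

The right side is independent of $W^i(s)$ and has mean at most $C\sqrt\epsilon$. The density of $W^i(s)$ is bounded by an absolute constant. This event therefore has probability at most $C\sqrt\epsilon$. Independence and a union bound give $C\epsilon^{-1}(\sqrt\epsilon)^4$, which proves (7).

*Step 2: four orthogonal martingales.* Define

$$
N^i_t=r^{-1}\int_0^t(\nabla\varphi^i)_Q(X_s)\cdot dM_s .
$$

These martingales vanish up to time $\tau_Q$, and they are orthogonal because the supports are disjoint. On $B_Q$, the function $\varphi^i_Q$ vanishes at $X_0$ and $X_T$. Itô's formula then gives

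$$
N^i_T=-\frac1{2|Q|}\int_Q(\nabla^2\varphi^i)_Q:d\Lambda-r^{-1}\int_0^T(\nabla\varphi^i)_Q(X_s)\cdot dA_s .
$$

Also,

$$
\langle N^i\rangle_T=\frac1{|Q|}\int_Q\big(\nabla\varphi^i(\nabla\varphi^i)'\big)_Q:d\Lambda .
$$

By (6), Lemma 1 and $k_Q\ge\kappa$, on $B_Q$ we have

$$
|N_T^i|+\big|\langle N^i\rangle_T-c_0k_Q\big|\le C\big(k_Q^{3/4}D_Q^{1/2}+\nu(Q)/r\big)\le C_\kappa\,\delta\,k_Q^{3/4}\,\bar k^{-1/4}.\tag{8}
$$

*Step 3: summation over the size of $k_Q$.* The event $B_Q$ is contained in $\{\tau_Q\le T\}$, and we may assume that the latter has positive probability. Under $P(\cdot\mid\tau_Q\le T)$, the processes $N^i_{(\tau_Q+t)\wedge T}$ are orthogonal continuous martingales in the shifted filtration. By Theorem 1, $N^i_T=W^i(\langle N^i\rangle_T)$ for independent Brownian motions on an extension of this conditional space.

Let $m=2^l\kappa\le\bar k$ with $l\ge0$. On $B_Q\cap\{m\le k_Q<2m\}$, inequality (8) and $m\ge\kappa$ give

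$$
\frac{|N_T^i|}{\sqrt m}+\Big|\frac{\langle N^i\rangle_T}{m}-\frac{c_0k_Q}{m}\Big|\le C_\kappa\delta\,(m/\bar k)^{1/4}.
$$

Apply (7) to the Brownian motions $m^{-1/2}W^i(m\,\cdot)$, with $u=c_0k_Q/m$. The conditional probability of this part of $B_Q$ is at most $C_\kappa\delta(m/\bar k)^{1/4}$. These bounds form a geometric series whose sum is at most $C_\kappa\delta$. ∎

**Proof of Theorem 2** In Steps 1 to 4 we assume that $M$ and $A$ are continuous and that, for some $v\ge1$,

$$
\mathbf E|M_T|^2\le v,\qquad \mathbf E\|A\|_T\le v .\tag{9}
$$

Then $\mathbf E\operatorname{tr}\Lambda(\mathbb R^2)\le v$ and $\mathbf E\nu(\mathbb R^2)\le v$. Let $\mathcal N_j$ be the expected number of hit squares in $\mathcal D_j$, and put $\alpha_j=4^{-j}\mathcal N_j/v>0$. We shall show that

$$
\alpha_j\le C/(j+1),\qquad j\ge0 .\tag{10}
$$

*Step 1: a first bound.* The parent of a hit square is hit, so $\alpha_j$ is nonincreasing. Cut the path each time it has moved a distance $1$ from the previous cut. On each completed piece, either the increment of $M$ has norm at least $1/2$ or $A$ has variation at least $1/2$. By orthogonality of martingale increments, the expected number of completed pieces is at most $4v+2v$. Each piece meets at most $16$ closed unit squares. Hence $\mathcal N_0\le16(1+6v)$, and $\alpha_j\le112$ for all $j$.

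*Step 2: the total defect is bounded.* Define

$$
H_j=\frac1v\sum_{e\in\mathcal E}\mathbf E\int\sqrt{\theta_j^e}\,dx,\qquad \overline D_j=\frac1v\,\mathbf E\sum_{Q\in\mathcal D_j}|Q|\,D_Q .
$$

The function $\theta_j^e$ vanishes outside the hit squares, and $\mathbf E\int\theta_j^e\le v$. The Cauchy–Schwarz inequality gives $H_j\le3\sqrt{\alpha_j}$. The sequence $H_j$ is nonincreasing by Jensen's inequality, and (4) gives $\overline D_j=\sum_{l\ge1}2^{-l}(H_j-H_{j+l})$. Telescoping,

$$
\sum_{i\ge j}\overline D_i\le\sum_{l\ge1}2^{-l}\,l\,H_j\le6\sqrt{\alpha_j}.\tag{11}
$$

*Step 3: every scale has a substantial defect.* We claim that

$$
\alpha_j^{3/2}\le C(\overline D_j+2^{-j}).\tag{12}
$$

Put $r=2^{-j}$, $\bar k=112/\alpha_j\ge1$ and $\kappa=1/288$. Fix an absolute $\delta\in(0,1/18]$ with $9C_\kappa\delta\le1/8$, where $C_\kappa$ is the constant in Lemma 2. For $Q\in\mathcal D_j$, let $Q^*$ be the block formed by $Q$ and its eight neighbors.

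Call $Q$ *exceptional* if $\overline Q$ contains $X_0$ or $X_T$, or $\nu(Q)>\delta\bar k^{-1/4}r$, or $k_Q>\bar k$. By (9), the expected number of exceptional squares is at most

$$
8+\frac{v\bar k^{1/4}}{\delta r}+\frac{v}{\bar kr^2}=8+\frac{v\bar k^{1/4}}{\delta r}+\frac{\mathcal N_j}{112}.
$$

Call a hit square $Q$ *thin* if every square $Q'$ of $Q^*$ is nonexceptional and has $k_{Q'}<\kappa$. If $Q$ is thin, $X_T$ lies outside the closure of $Q^*$. After $\tau_Q$ the path therefore reaches distance $r$ from $X_{\tau_Q}$, and it remains in $Q^*$ until it does so.

During this passage the variation of $A$ is at most $9\delta r\le r/2$. So $M$ moves by at least $r/2$ while $\operatorname{tr}\langle M\rangle$ increases by less than $9\kappa r^2$. Stop $M$ when that increase reaches $9\kappa r^2$, and apply Doob's inequality conditionally at time $\tau_Q$. This gives

$$
P(Q\text{ is thin})\le36\kappa\,P(\tau_Q\le T)=\tfrac18P(\tau_Q\le T).
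$$

If $Q$ is hit and not thin, then $Q^*$ contains a square $Q'$ with one of three properties: $Q'$ is exceptional, $B_{Q'}$ occurs, or $D_{Q'}>\delta^2\bar k^{-1/2}$. Each square belongs to nine blocks. Lemma 2 and Markov's inequality now yield

$$
\mathcal N_j\le\frac{\mathcal N_j}8+9\Big(8+\frac{v\bar k^{1/4}}{\delta r}+\frac{\mathcal N_j}{112}+C_\kappa\delta\,\mathcal N_j+\frac{\bar k^{1/2}\,v\,\overline D_j}{\delta^2r^2}\Big).
$$

The multiples of $\mathcal N_j$ on the right add up to less than $\mathcal N_j/2$. Absorbing them and multiplying by $r^2/v$, we get

$$
\alpha_j\le C\big(r^2+r\alpha_j^{-1/4}+\overline D_j\,\alpha_j^{-1/2}\big).
$$

Multiplying by $\alpha_j^{1/2}$ and using $\alpha_j\le112$ proves (12).

*Step 4: the recursion.* The sequence $y_j=\alpha_j+4^{-j}$ is decreasing. By (11) and (12),

$$
\sum_{i\ge j}y_i^{3/2}\le C\sqrt{y_j}\qquad\text{for all }j\ge0.
$$

Given $x>0$, apply this at the first index $j$, if any, with $y_j\in(x,2x]$. It shows that at most $C/x$ indices have $y_i\in(x,2x]$. Every index $i\le J$ has $y_i\ge y_J$. Summing over $x=2^{l-1}y_J$, $l\ge0$, we obtain $J+1\le C/y_J$. This proves (10).

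*Step 5: scaling.* Let $M$ and $A$ be continuous and let $(h,U,V)$ be arbitrary. Define $R\ge h$ by $R^2+RU=V+w$. Then $X/R$ satisfies (9) with $v=(V+w)/R^2\ge1$. Moreover,

$$
1+\frac Vw=\frac{R^2+RU}{h^2+hU}\le\Big(\frac Rh\Big)^2 .
$$

Let $j\ge0$ be the largest integer with $2^{-j}\ge h/R$. Then $j+1\ge c\log(2+V/w)$. The set $S_h/R$ is covered by the blocks $Q^*$ of the squares $Q\in\mathcal D_j$ hit by $X/R$. By (10),

$$
\mathbf E|S_h|\le9R^2v\,\alpha_j\le\frac{C(V+w)}{\log(2+V/w)},
$$

which implies (5).

*Step 6: jumps.* Area is translation invariant, so take $X_0=0$. By right continuity and monotone convergence, it suffices to bound the expected area of the union of the discs centered at $X_{t_0},\dots,X_{t_k}$, for deterministic times $0=t_0<\dots<t_k=T$.

Let $\xi_i=(M_{t_i}-M_{t_{i-1}},A_{t_i}-A_{t_{i-1}})$. Using regular conditional distributions, realize a sequence with the same law as

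$$
\xi_i=f_i(\xi_1,\dots,\xi_{i-1},W_{2i-1}-W_{2i-2}),
$$

where $W$ is a scalar Brownian motion and the $f_i$ are measurable. Let $\widetilde M_t$ be the conditional expectation of the sum of the first components of $\xi_1,\dots,\xi_k$, given $W$ up to time $t$. As a martingale in a Brownian filtration, it has a continuous version. On $[2i-1,2i]$ it equals the $i$-th partial sum of those components.

Let $\widetilde A$ start at zero, stay constant on $[2i-2,2i-1]$, and move linearly by the second component of $\xi_i$ on $[2i-1,2i]$. It is adapted and continuous. The process $\widetilde M+\widetilde A$ obeys the same two moment constraints as $X$, and its values at times $0,2,\dots,2k$ have the law of $(X_{t_0},\dots,X_{t_k})$. Step 5 applies to it, and (5) follows in general.

*Step 7: sharpness.* A deterministic segment of length $U$ has $|S_h|\ge w$, which suffices when $V\le4w$. Suppose $V>4w$. After a linear change of time we may take $T=V/2$. Let $X_t=W_t+tu$, where $W$ is a planar Brownian motion and $|u|=U/T$. Then $|u|h<1/2$.

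The function $f(x)=\int_0^T\mathbf 1_{\{|X_t-x|<h\}}dt$ vanishes outside $S_h$ and has integral $\pi h^2T$. Also,

$$
\mathbf E\int f^2\le2\pi h^2T\,I,\qquad I=\int_0^TP(|X_t|<2h)\,dt .
$$

The Cauchy–Schwarz inequality gives $\mathbf E|S_h|\ge\pi h^2T/(2I)$.

The integrand in $I$ is at most $\min(1,2h^2/t)$. For $t\ge4/|u|^2$ it is at most $(2h^2/t)e^{-|u|^2t/8}$. Hence

$$
I\le Ch^2\log\Big(2+\min\Big\{\frac V{2h^2},\frac{V^2}{h^2U^2}\Big\}\Big)\le Ch^2\log(2+V/w),
$$

so that $\mathbf E|S_h|\ge cV/\log(2+V/w)$. The better of the two examples gives the stated lower bound. ∎

**Proof of Theorem 3** Write $X=X_0+M+A$, with $M$ a continuous local martingale and $A$ continuous of finite variation. Fix $\eta\in(0,1]$ and put $G_t=\operatorname{tr}\langle M\rangle_t+\eta\|A\|_t$. By stopping, we may assume that $G_T$ is bounded.

For $h=2^{-j}$, let $\sigma_k=T\wedge\inf\{t:G_t\ge kh\}$. Let $\Gamma_k$ be the area of the $h$-neighborhood of the path on $[\sigma_k,\sigma_{k+1}]$, multiplied by $\mathbf 1_{\{\sigma_k<T\}}$. Then $|S_h|\le\sum_k\Gamma_k$, and at most $1+G_T/h$ indices have $\sigma_k<T$.

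Apply Theorem 2 conditionally at $\sigma_k$, with $V=h$ and $U=h/\eta$. For $h$ small enough, depending only on $\eta$,

$$
\mathbf E[\Gamma_k\mid\mathcal F_{\sigma_k}]\le\frac{Ch}{\log(1/h)}\,\mathbf 1_{\{\sigma_k<T\}} .
$$

The neighborhood of a piece lies in a disc whose radius is $h$ plus the maximal displacement on that piece. The Burkholder–Davis–Gundy inequality therefore gives $\mathbf E\Gamma_k^2\le C_\eta h^2$. Consequently the martingale sum $\sum_k(\Gamma_k-\mathbf E[\Gamma_k\mid\mathcal F_{\sigma_k}])$ has variance $O(h)$.

By Chebyshev's inequality and the Borel–Cantelli lemma, this sum is almost surely at most $h^{1/4}$ for all large $j$. Thus $\limsup\log(1/h)|S_h|\le CG_T$ along dyadic $h$, and hence along all $h$ by monotonicity. Let $\eta\downarrow0$ along a sequence. ∎

**Proof of Theorem 4** (i) Multiply the first coordinate by $(V_2/V_1)^{1/2}$. The resulting martingale has total variance at most $2V_2$. The unit squares centered at the visited sites become disjoint rectangles of area $(V_2/V_1)^{1/2}$, all contained in its region $S_1$. By (5),

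$$
(V_2/V_1)^{1/2}\,\mathbf ER_n\le CV_2/\log V_2 .
$$

(iii) Count each site at its last visit up to time $n$. By stationarity,

$$
\mathbf ER_n\ge(n+1)\,P(X_i\ne0\text{ for }1\le i\le n).
$$

Now use $R_n\le|S_1|$ and (5).

(ii) and (iv) Put $m=\lceil\sqrt n\,\rceil$. For $0\le k<m$, let $\Gamma_k=R_{(k+1)m}-R_{km}\in[0,m]$ and $z_k=\mathbf E[\Gamma_k\mid\mathcal F_{km}]$. Azuma's inequality gives

$$
P\Big(\sum_k(\Gamma_k-z_k)>n^{7/8}\Big)\le e^{-cn^{1/4}} .
$$

Almost surely, then, $R_n\le1+n^{7/8}+\sum_kz_k$ for all large $n$.

In case (ii), a conditional application of (5) gives $z_k\le C\{1+s^2m/\log(2+s^2m)\}$, and the claim follows.

In case (iv), block $k$ contains at most $\Gamma_k+1$ vertical steps. Apply (i) conditionally, with $V_1=m+2$ and $V_2=z_k+2$:

$$
z_k\le C\,\frac{\sqrt{(m+2)(z_k+2)}}{\log(z_k+2)} .
$$

Either $z_k\le\sqrt m$, or the denominator is at least $\frac12\log m$. In both cases $z_k\le Cm/\log^2m$. Summing over $k$ completes the proof. ∎

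**Proof of Theorem 5** Constants may now depend on $d$, $\beta$ and $K$. Write $\ell=\ell_p(T)$ and $h=\ell^{-1/(2\beta+d)}\le1$.

*Part (i).* Let $\mathcal N$ be the expected number of unit cubes of $\mathbb R^p$ visited by $M_0,\dots,M_n$. We have

$$
\mathcal N\le CT/\ell .\tag{13}
$$

For $p=1$ this follows from Doob's inequality, and for $p=2$ from Theorem 2. For $p\ge3$, cut the path whenever it has moved by at least $1$. The expected number of cuts is at most $KT$, and the points from one cut up to, but excluding, the next meet a bounded number of cubes.

Let $n_Q$ be the number of $i<n$ with $Z_i\in Q$. A cube $Q\in\mathcal D_l$ is used in (3) only if $n_Q\ge q_l$. Each use adds an observation to a child that is not full, so $Q$ is used at most $2^dq_{l+1}\le Cq_l$ times.

Let $\xi_Q$ be the sum of the innovations $Y_{t+1}-\mathbf E[Y_{t+1}\mid\mathcal F_t]$ over the first $\min(n_Q,q_l)$ visits to $Q$. Whether an index $t$ is included is $\mathcal F_t$-measurable, so

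$$
\mathbf E\xi_Q^2\le(K/\Delta)\,\mathbf E\min(n_Q,q_l).
$$

At each use of $Q$, the absolute error is at most $C2^{-\beta l}+|\xi_Q|/q_l+b$. Apart from the term in $b$, the expected total squared error due to $Q$ is thus at most

$$
Cq_l4^{-\beta l}P(n_Q\ge q_l)+C\,\mathbf E\xi_Q^2/q_l\le(C/\Delta)\,\mathbf E\min(n_Q/q_l,1).
$$

The default value $0$ is used at most $\min(n_Q,q_0)$ times in a unit cube $Q$, and its contribution obeys the same bound. Therefore

$$
\mathcal R\le Cb^2+C\sum_{l\ge0}u_l,\qquad u_l=\frac1T\,\mathbf E\sum_{Q\in\mathcal D_l}\min(n_Q/q_l,1).
$$

Since $\sum_Qn_Q=n$, we have $u_l\le4^{-\beta l}$. The levels with $2^{-l}\le h$ thus contribute at most $Ch^{2\beta}$.

For the other levels, let $\rho\ge1$. The observations with $|\zeta_i|\le\rho$ occupy at most $C(\rho2^l)^d\mathcal N$ cubes of $\mathcal D_l$ in expectation. The expected number of remaining observations is at most $Kn\rho^{-3}$. By (13),

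$$
u_l\le C(\rho2^l)^d/\ell+K\rho^{-3}4^{-\beta l}.
$$

Write $2^{-l}=zh$ with $z>1$, and take $\rho=z^{5/6}$. Then $u_l\le Ch^{2\beta}(z^{-d/6}+z^{2\beta-5/2})$. Both exponents are negative and $z$ runs through a geometric sequence, so these levels also contribute at most $Ch^{2\beta}$.

*Part (ii).* Let the first $p$ coordinates of $Z_i$ form a centered Gaussian random walk started at zero. Let the other $d-p$ coordinates be centered Gaussian variables, independent over time and of the walk. Give all the underlying scalar Gaussian variables, taken independent, a common variance small enough for Assumption 1 to hold. Let $Y_{i+1}-g(Z_i)$ be independent standard normal variables, independent of the regressors.

Partition $\mathbb R^d$ into cubes $Q$ of side $h$, draw independent fair signs $\omega_Q$, and set

$$
g(x)=\tfrac12\,\omega_Q\operatorname{dist}(x,\partial Q)^\beta,\qquad x\in Q .
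$$

Every such function satisfies Assumption 2 with $b=0$, and $|g|\le h^\beta$.

Fix $i\ge1$. The coordinates of $Z_i$ have unimodal densities bounded by a constant. Hence, with probability at least $3/4$, $Z_i$ is at distance at least $ch$ from the boundary of its cube.

For $t<i$, the density of $Z_i-Z_t$ is at most $C(i-t)^{-p/2}$. The expected number of earlier observations in the cube of $Z_i$ is therefore at most

$$
Ch^d\sum_{s=1}^ns^{-p/2}\le Ch^d\ell=Ch^{-2\beta}.
$$

So, with probability at least $1/2$, we have $|g(Z_i)|\ge ch^\beta$ and the cube holds at most $Ch^{-2\beta}$ earlier observations. This event depends only on the regressors.

Condition on regressors in this event and on the signs of all other cubes. The two possible laws of $(Y_1,\dots,Y_i)$ are Gaussian with identity covariance, and their means are at distance at most $C$. The sign of $g(Z_i)$ is thus misclassified by any rule with probability at least $c$, and $\widehat g_i$ has conditional mean squared error at least $ch^{2\beta}$.

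Averaging over $i$ shows that the risk, averaged over the signs, is at least $ch^{2\beta}$. Some choice of signs attains this bound. ∎

**Proof of Corollary 1** Since the coefficients are bounded, $\mathbf E[|X_t-X_{i\Delta}|^4\mid\mathcal F_{i\Delta}]\le C\Delta^2$ for $t\in[i\Delta,(i+1)\Delta]$. Itô's formula and Hölder continuity then show that the conditional means of the two responses differ from $\mu(Z_i)$ and $a(Z_i)$ by at most $C\Delta^{\beta/2}$. Their conditional variances are at most $C/\Delta$. Assumption 2 thus holds with $b=C\Delta^{\beta/2}$, and Theorem 5(i) applies. ∎
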